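# Lead and lag between extremes in bivariate random coefficient INAR(1) processes based on the modified negative binomial operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the lag at which high counts are most strongly dependent is determined for the bivariate random coefficient INAR(1) process of Fan and Wang (2024). Neither component of this process Granger-causes the other, and its cross-correlation is largest at lag zero. Nevertheless, the covariance of threshold exceedances is shown to have a Gaussian profile in the lag, whose centre moves as the logarithm of the thresholds. The peak is located up to rounding, and sharp asymptotics away from it are derived. For dependent bivariate Poisson and negative binomial innovations, extremes of the less persistent series lead those of the other by an unbounded number of steps. For other innovations, the peak can be negative although every cross-correlation is positive.

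## 1. Introduction

Pairs of count time series are often examined to learn whether a surge in one series announces a surge in the other. Pedeli and Karlis (2011) introduced the bivariate INAR(1) model with a diagonal thinning matrix and dependent innovations. Zhang et al. (2020) replaced binomial thinning by the modified negative binomial operator. To obtain heavy tails, Fan and Wang (2024) gave this operator independent Beta prime coefficients, and fitted the resulting BRCMNBINAR(1) process to counts of assaults and drug offences. They showed that
$$\operatorname{Cov}(X_{1,t+k},X_{2,t})=\frac{\alpha_1^k\phi}{1-\alpha_1\alpha_2},\qquad k\ge0,\tag{1}$$
and symmetrically for $k\le0$. Here $\alpha_i$ are the mean coefficients and $\phi$ is the covariance of the innovations. Thus correlation is strongest at lag zero.

Lead and lag between large values are measured by correlating exceedance indicators. This is the basis of the test for Granger causality in risk of Hong et al. (2009) and of the cross-quantilogram of Han et al. (2016). Mazzarisi et al. (2020) found by simulation that autocorrelation and instantaneous dependence can mislead the former. It is therefore natural to ask: **at which lag are the extremes of the BRCMNBINAR(1) process most strongly dependent?**

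Existing extreme value theory does not answer this question. Each component is a branching process with immigration in a random environment, and Basrak and Kevei (2022) obtained the power tail and the tail process of such a series. For diagonal stochastic recursions, Mentemeier and Wintenberger (2022) and Damek (2021) proved asymptotic independence of the components. Damek and Mentemeier (2025) found the exact order of simultaneous exceedances, under a moment equation that has no solution when the coefficients are independent. These results concern the leading term of a tail probability. In the present model, the leading term turns out to be the product of the marginal tails at every lag, so the answer lies in the next term.

We determine that term uniformly in the lag. Its form is suggested by the work of Afanasyev (2013) and Buraczewski and Dyszewski (2022), who showed that a subcritical branching process in a random environment takes a time proportional to $\log x$ to reach a high level $x$. A shock common to two series should then appear in their extremes after different delays. To our knowledge, this effect on cross-dependence has not been studied.

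Section 2 recalls the process and gives an exact formula for its exceedance covariances. Section 3 contains the main results, and Section 4 treats particular innovations. Section 5 describes two extensions and Section 6 summarizes the findings. All proofs are in the Appendix.

## 2. The BRCMNBINAR(1) process and its exceedance covariances

The process $\boldsymbol X_t=(X_{1,t},X_{2,t})^T$ satisfies
$$X_{i,t}=\alpha_{i,t}\diamond X_{i,t-1}+Z_{i,t},\qquad i=1,2,\tag{2}$$
where

(i) given $\alpha$, the variable $\alpha\diamond j$ is a sum of $j+1$ independent geometric variables with mass function $\alpha^n/(1+\alpha)^{n+1}$, $n\ge0$;

(ii) $\alpha_{i,t}$ has density proportional to $a^{m_i-1}(1+a)^{-m_i-l-1}$ on $(0,\infty)$, with $l>1$ and $0<m_i<l+1$;

(iii) the two coefficient sequences, each with its counting variables, and the sequence $\boldsymbol Z_t=(Z_{1,t},Z_{2,t})^T\in\mathbb N_0^2$ are three independent i.i.d. sequences;

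(iv) $E[(1+Z_1)^{l+1}(1+Z_2)^{l+1}]<\infty$.

We write $\mu_i=EZ_i$ and $\phi=\operatorname{Cov}(Z_1,Z_2)$. Let $\kappa_i=l+1-m_i$ and
$$h_i(s)=E\alpha_{i,t}^s=\frac{\Gamma(m_i+s)\Gamma(l+1-s)}{\Gamma(m_i)\Gamma(l+1)},\qquad \Lambda_i=\log h_i.$$
On $(-m_i,l+1)$, the function $\Lambda_i$ is strictly convex, is symmetric about $\kappa_i/2$, and vanishes at $0$ and $\kappa_i$. With $\psi$ the digamma function, put
$$\rho_i=\Lambda_i'(\kappa_i)=\psi(l+1)-\psi(m_i),\qquad \tau_i=\Lambda_i''(\kappa_i)=\psi'(l+1)+\psi'(m_i).$$

The stationarity condition of Fan and Wang (2024) is equivalent to $\kappa_i>2$. Stationarity for all $\kappa_i>0$ is standard for branching processes. We record it together with a mixed moment bound.

**Proposition 2.1.** *The chain (2) has a unique stationary distribution and converges to it from every state. Under this distribution, $E[(1+X_{1,t})^{q_1}(1+X_{2,t})^{q_2}]<\infty$ whenever $0<q_i<\kappa_i$.*

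From now on the process is stationary and indexed by $\mathbb Z$. For $x,y\in\mathbb N_0$ and $k\in\mathbb Z$, let
$$c_k=\operatorname{Cov}\big(I\{X_{1,t+k}>x\},I\{X_{2,t}>y\}\big),\qquad R_k=\frac{P(X_{1,t+k}>x,\ X_{2,t}>y)}{P(X_{1,t}>x)P(X_{2,t}>y)}-1.$$
Define nonnegative matrices on $\mathbb N_0$ by
$$D_i(j,x)=E\big[\alpha_{i,t}\,I\{\alpha_{i,t}\diamond(j+1)+Z_{i,t}=x\}\big].$$
Let $Y_i=\alpha_{i,1}\diamond X_{i,0}$ and $H_Z(a,b)=\operatorname{Cov}(I\{Z_1>a\},I\{Z_2>b\})$, which is zero if $a<0$ or $b<0$. For functions $f,g$ on $\mathbb N_0$, put
$$\mathcal H(f,g)=\sum_{a,b\ge0}E[H_Z(a-Y_1,b-Y_2)]\,f(a)g(b).$$

**Proposition 2.2.** *For all $k$, $x$ and $y$,*
$$c_k=\sum_{\substack{n_1,n_2\ge0\\ n_1-n_2=k}}\mathcal H\big(D_1^{n_1}(\cdot,x),\,D_2^{n_2}(\cdot,y)\big).\tag{3}$$

The function $\Lambda_i$ is increasing on the interval
$$S_i=\big(\max\{\kappa_i/2,\kappa_i-1\},\ \min\{\kappa_i,l\}+1\big),$$
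which contains $\kappa_i$. For $\theta\in J_i=-\Lambda_i(S_i)$, let $s_i(\theta)\in S_i$ solve $e^\theta h_i(s)=1$. Then
$$s_i(0)=\kappa_i,\qquad s_i'=-1/\Lambda_i'(s_i),\qquad s_i''=-\Lambda_i''(s_i)/\Lambda_i'(s_i)^3<0.$$
Finally, let $u_s(j)=\Gamma(j+1+s)/\Gamma(j+2)$.

**Proposition 2.3.** *For $i=1,2$, the following hold.*

*(i) For $\theta\in J_i$, the limit*
$$A_{i,\theta}(j)=\frac{1}{\Lambda_i'(s_i(\theta))}\lim_{n\to\infty}e^{n\theta}D_i^nu_{s_i(\theta)}(j)\tag{4}$$
*exists, is positive, and is $O((1+j)^{s_i(\theta)-1})$.*

*(ii) For some $\gamma>0$, $P(X_{i,t}>x)=K_ix^{-\kappa_i}(1+O(x^{-\gamma}))$, where*
$$K_i=\sum_{a\ge0}P(\alpha_{i,t}\diamond0+Z_{i,t}>a)A_{i,0}(a)\in(0,\infty).$$

*(iii) The function $U_i(j)=K_i^{-1}\sum_{a<j}A_{i,0}(a)$ satisfies $E[U_i(X_{i,1})\mid X_{i,0}=j]=U_i(j)+1$.*

The leading term in (ii) is a case of Theorem 1 of Basrak and Kevei (2022). We need the error term and this form of the constant.

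## 3. Lag profile of the extremes

Throughout this section, $x,y\to\infty$ with $\log x/\log y$ in a fixed compact subset of $(0,\infty)$, and $L=\log(xy)$. On the open interval $J=J_1\cap(-J_2)$, which contains $0$, define
$$B(\theta)=\mathcal H(A_{1,\theta},A_{2,-\theta}),\qquad \Phi(\theta)=-s_1(\theta)\log x-s_2(-\theta)\log y.$$
The Appendix shows that $B$ is finite and analytic. Put
$$\Theta=\frac{B(0)}{K_1K_2},\qquad d=\Phi'(0)=\frac{\log x}{\rho_1}-\frac{\log y}{\rho_2},\qquad v=\Phi''(0)=\frac{\tau_1\log x}{\rho_1^3}+\frac{\tau_2\log y}{\rho_2^3}.$$
The amplitude $\Theta$ does not depend on the thresholds, while $d$ and $v$ do not depend on the innovations.

### 3.1. Gaussian profile and peak lag

**Theorem 3.1.** *There are $C,\gamma>0$ such that, for large $x,y$ and all $k\in\mathbb Z$,*
$$\left|R_k-\frac{\Theta}{\sqrt{2\pi v}}\exp\Big(-\frac{(k-d)^2}{2v}\Big)\right|\le\frac CL\exp\Big(-\frac{|k-d|}{\sqrt L}\Big).\tag{5}$$
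*Moreover, $\sum_kR_k=\Theta+O(e^{-\gamma L})$.*

Thus the relative dependence at each single lag tends to zero, but its sum over all lags tends to $\Theta$. Although the profile has width of order $\sqrt L$, its maximum can be located up to rounding.

**Theorem 3.2.** *Suppose that $\Theta\ne0$. Every lag $k^*$ that maximizes $|c_k|$ satisfies*
$$|k^*-d-d_0|\le\frac12+O(L^{-1/2}),\qquad\text{where } d_0=\frac{B'(0)}{B(0)}-\frac{\Phi'''(0)}{2v}=O(1).$$

The next result covers lags at a distance of order $L$ from the peak.

**Theorem 3.3.** *Uniformly over integers $k=\Phi'(\theta)$ with $\theta$ in a compact subset of $J$,*
$$c_k=\frac{e^{-k\theta}x^{-s_1(\theta)}y^{-s_2(-\theta)}}{\sqrt{2\pi\Phi''(\theta)}}\big(B(\theta)+O(L^{-1/2})\big).$$

### 3.2. The cross-quantilogram

Let $x_p$ and $y_p$ be the smallest integers with $P(X_{1,t}>x_p)\le p$ and $P(X_{2,t}>y_p)\le p$. The cross-quantilogram at level $1-p$ is
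$$\mathrm{CQ}_p(k)=\operatorname{Corr}\big(I\{X_{1,t+k}>x_p\},I\{X_{2,t}>y_p\}\big).$$

**Corollary 3.4.** *Suppose that $\Theta\neq0$, and let $p\to0$. Then $\max_k|\mathrm{CQ}_p(k)|$ has exact order $p/\sqrt{\log(1/p)}$, and it is attained at*
$$k^*=\Big(\frac1{\kappa_1\rho_1}-\frac1{\kappa_2\rho_2}\Big)\log\frac1p+O(1).\tag{6}$$
*The coefficient in (6) has the sign of $m_1-m_2$. If $m_1>m_2$, there is $\gamma>0$ such that, for every fixed $k_0$,*
$$\sum_{k>k_0}\mathrm{CQ}_p(k)\sim\Theta p,\qquad \sum_{k\le k_0}|\mathrm{CQ}_p(k)|=O(p^{1+\gamma}).$$

**Remark 1.** The conditional law of $X_{i,t}$ given the past of both series depends only on $X_{i,t-1}$. Yet if $m_1>m_2$ and $\Theta\ne0$, asymptotically all the dependence between extremes runs from the second series to the first. Any fixed window of lags eventually misses it.

**Remark 2.** There is no such effect in the model of Pedeli and Karlis (2011) with bivariate Poisson innovations. There $(X_{1,t+k},X_{2,t})$ is bivariate Poisson with fixed means and covariance (1). The derivative of its joint survival function at $(x,y)$ with respect to the covariance is its mass at $(x,y)$, which is positive. Hence the peak is at lag zero for all thresholds.

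## 4. Examples of innovations

The innovations are called positively quadrant dependent if $H_Z\ge0$ (Lehmann 1966).

**Proposition 4.1.** *The amplitude has the following properties.*

*(i) $\Theta=E\big[\operatorname{Cov}\big(U_1(X_{1,1}),U_2(X_{2,1})\mid\boldsymbol X_0\big)\big]$.*

*(ii) If the innovations are positively quadrant dependent and not independent, then $B>0$ on $J$. In particular, $\Theta>0$.*

*(iii) If $\kappa_i$ is an integer, then $U_i$ is a polynomial of degree $\kappa_i$. If $\kappa_1=\kappa_2=1$, then $\Theta=\phi/\{(1+\mu_1)(1+\mu_2)\}$.*

*(iv) For $(l,m_1,m_2)=(5,3,2)$, there are bounded innovations with $\Theta<0<\phi$.*

In case (iv), every cross-correlation is positive by (1), while the dominant value of the cross-quantilogram is negative at all sufficiently high levels.

Fan and Wang (2024) use two families of innovations, both with all moments finite. Bivariate negative binomial innovations are conditionally independent given a common gamma factor. Bivariate Poisson innovations are conditionally independent given a common Poisson summand. In each case both coordinates increase stochastically with the common variable, so $H_Z\ge0$ by Chebyshev's association inequality. Therefore $\Theta>0$ for both families whenever $\phi>0$, and all results of Section 3 apply.

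With $l=8$, their simulation settings $(m_1,m_2)=(3.2,4.8)$ and $(1.6,3.2)$ give coefficients of about $-0.20$ and $-0.08$ in (6), so the peak moves slowly. The setting $(6.8,1.6)$ also satisfies their stationarity condition and gives about $1.45$.

## 5. Possible extension

In a multivariate version of (2) with independent diagonal coefficients, every pair of components is a BRCMNBINAR(1) process. If all pairwise amplitudes are nonzero, (6) orders the extremes of all the series by increasing $m_i$.

The Beta prime law can also be replaced. Apart from the explicit values of $\rho_i$ and $\tau_i$, the proofs of Theorems 3.1–3.3 use only these properties of the positive coefficients:

- $h_i$ is finite on $[0,l+1)$ and equals $1$ at some $\kappa_i\in(0,l+1)$;
- $h_i(s)=O(|\operatorname{Im}s|^{-3})$ on closed substrips of $0<\operatorname{Re}s<l+1$;
- $h_i'>0$ on $S_i$, and $h_i(\sigma)>h_i(1)$ for $\sigma\in S_i$ with $\sigma>1$.

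By convexity, the last property holds once the left endpoint of $S_i$ is taken close enough to $\kappa_i$. The theorems therefore hold for gamma and lognormal coefficients with $E\log\alpha_{i,t}<0$, where $l$ now only specifies the moment condition (iv) of Section 2.

## 6. Conclusions

This article finds the lag profile of the dependence between extremes of the BRCMNBINAR(1) process. The profile is asymptotically Gaussian. The coefficients determine its centre and width, and the dependence of the innovations enters through its amplitude. Contemporaneous shocks and unequal persistence are thus enough to produce an arbitrarily long lead between extremes. When $\Theta=0$, Theorem 3.1 gives only an upper bound and the peak is not located. Sharp asymptotics for lags outside $\Phi'(J)$, and the sampling theory of the peak, are left open.

## Appendix

The constants $C,c,\gamma>0$ may change from line to line and never depend on states, thresholds or lags. We drop the index $i$ when only one component is involved. Then $\alpha$ denotes its random coefficient and $\mathsf P$ its transition operator. We write $\Delta f(j)=f(j+1)-f(j)$.

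**Proof of Proposition 2.1.**

Let $0<q<\kappa$. The averages $(\alpha\diamond j)/(j+1)$ form a reverse martingale with limit $\alpha$, whose first term has a finite moment of order $\max\{1,q\}$. Hence $E(\alpha\diamond j)^q/(1+j)^q\to h(q)<1$. Since $(a+b)^q\le(1+\varepsilon)a^q+C_\varepsilon b^q$, there is $\lambda<1$ with
$$E(1+\alpha\diamond j+z)^q\le\lambda(1+j)^q+C(1+z)^q,\qquad j,z\ge0.$$
Start the chain at $\boldsymbol 0$. Given the whole innovation sequence $\mathcal Z$, the components are independent and
$$E[(1+X_{i,t})^{q_i}\mid\mathcal Z]\le1+C\sum_{n=0}^{t-1}\lambda^n(1+Z_{i,t-n})^{q_i}.$$
Multiplying these two bounds and using assumption (iv) shows that the mixed moment is bounded in $t$.

From every state, the one-step distribution has support $\operatorname{supp}\boldsymbol Z+\mathbb N_0^2$. The chain is irreducible and aperiodic on this set, and tightness makes it positive recurrent. Fatou's lemma gives the stationary moment bound. ∎

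**Proof of Proposition 2.2.**

Adding one geometric summand gives
$$P(\alpha\diamond(j+1)>x\mid\alpha)-P(\alpha\diamond j>x\mid\alpha)=\sum_{n=0}^x\binom{j+n}{n}\frac{\alpha^{x+1}}{(1+\alpha)^{j+x+2}}.$$
The binomial coefficients sum to $\binom{j+x+1}{x}$, so the right side equals $\alpha P(\alpha\diamond(j+1)=x\mid\alpha)$. Write a nondecreasing $f$ as $f(n)=f(0)+\sum_x\Delta f(x)I\{n>x\}$. Averaging over $\alpha$ and $Z$ gives
$$\Delta\mathsf Pf=D\Delta f\tag{A1}$$
whenever $\mathsf Pf$ is finite. This is the duality of Siegmund (1976), made explicit for our chain.

Let $f,g$ be bounded and nondecreasing. Given $\boldsymbol X_0$, the variables $Y_1$, $Y_2$ and $\boldsymbol Z_1$ are independent. Condition further on $(Y_1,Y_2)$. The conditional means of $f(X_{1,1})$ and $g(X_{2,1})$ are then functions of $Y_1$ and $Y_2$ respectively, so they contribute no covariance. Expanding $f$ and $g$ in indicators, as in Hoeffding's identity (Lehmann 1966), gives
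$$E\big[\operatorname{Cov}(f(X_{1,1}),g(X_{2,1})\mid\boldsymbol X_0)\big]=\mathcal H(\Delta f,\Delta g).\tag{A2}$$
The series converges absolutely because $\sum|H_Z|\le EZ_1Z_2+\mu_1\mu_2$.

Let $\mathcal C(f,g)=\operatorname{Cov}(f(X_{1,0}),g(X_{2,0}))$. By stationarity and the law of total covariance,
$$\mathcal C(f,g)=\mathcal H(\Delta f,\Delta g)+\mathcal C(\mathsf P_1f,\mathsf P_2g).$$
Proposition 2.1 and bounded convergence give $\mathcal C(\mathsf P_1^nf,\mathsf P_2^ng)\to0$. Iterating and using (A1), we obtain
$$\mathcal C(f,g)=\sum_{n\ge0}\mathcal H(D_1^n\Delta f,D_2^n\Delta g).$$
For $k\ge0$, take $f=\mathsf P_1^kI\{\cdot>x\}$ and $g=I\{\cdot>y\}$. The case $k<0$ is symmetric. ∎

**Three lemmas.**

We use Mellin transforms, as de Calan et al. (1985) did for the tails of perpetuities. Let $\xi_n$ denote a gamma variable with shape $n$ and scale $1$, independent of everything else. Then $\alpha\diamond j$ is mixed Poisson with mean $\alpha\xi_{j+1}$. Also $u_s(j)=E\xi_{j+2}^{s-1}$, so that
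$$|u_s(j)|\le u_\sigma(j)\asymp(1+j)^{\sigma-1},\qquad \sigma=\operatorname{Re}s\ge0.$$
For $x\ge l+1$, $0<\sigma<l+1$ and $T>0$, Mellin inversion of the gamma function gives
$$\frac{e^{-T}T^x}{x!}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}T^{s-1}g_x(s)\,ds,\qquad g_x(s)=\frac{\Gamma(x+1-s)}{x!}.\tag{A3}$$
Here $|g_x(s)|\le Cx^{-\sigma}$, and $g_x(s)=(1+x)^{-s}(1+O(1/x))$ locally uniformly in $s$. By Stirling's formula, $h(s)$ decays exponentially as $|\operatorname{Im}s|\to\infty$ in closed substrips. Since $\log\alpha$ is non-lattice, $|h(s)|<h(\operatorname{Re}s)$ for non-real $s$.

**Lemma 1.** *Let $1<\nu_i<\min\{\kappa_i,l\}+1$. Then*
$$E|H_Z(a-Y_1,b-Y_2)|\le C(1+a)^{-\nu_1}(1+b)^{-\nu_2}.$$
*Hence $|\mathcal H(f,g)|\le C\|f\|_{\nu_1}\|g\|_{\nu_2}$, where $\|f\|_\nu=\sum_j(1+j)^{-\nu}|f(j)|$.*

*Proof.* Taking expectations in (A3) with $T=\alpha\xi_{j+1}$ and $\sigma=\nu$ gives
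$$P(\alpha\diamond j=x)\le C(1+j)^{\nu-1}(1+x)^{-\nu}.$$
This bound is trivial for $x<l+1$. Since $\nu_i-1<\kappa_i$, conditional independence and Proposition 2.1 give
$$P(Y_1=a,Y_2=b)\le C(1+a)^{-\nu_1}(1+b)^{-\nu_2}.$$
By Markov's inequality, $|H_Z(a,b)|\le C(1+a)^{-l-1}(1+b)^{-l-1}$ for $a,b\ge0$. The convolution of $(1+a)^{-\nu}$ with $(1+a)^{-l-1}$ on $\mathbb N_0$ is $O((1+a)^{-\nu})$, which proves the claim. ∎

**Lemma 2.** *Let $r_s=Du_s-h(s)u_s$.*

*(i) For each compact subset of $(0,l+1)$, there is $\delta\in(0,1/2]$ such that $|r_s(j)|\le C(1+|s|)(1+j)^{\sigma-1-\delta}$ whenever $\sigma=\operatorname{Re}s$ lies in that subset.*

*(ii) If $\sigma\in S$ and $\lambda>h(\sigma)$, then $D^nu_\sigma\le C\lambda^nu_\sigma$ for all $n$.*

*Proof.* Let $T=\alpha\xi_{j+2}$. Let $N$ be conditionally Poisson with mean $T$, and let $W$ be conditionally gamma with shape $N+Z+2$. Then
$$Du_s(j)=E[\alpha W^{s-1}],\qquad h(s)u_s(j)=E[\alpha T^{s-1}].$$
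Write $E_T$ for expectation given $(\alpha,T)$. We have
$$E_TW^{-1}\le E_T(N+1)^{-1}\le\min\{1,T^{-1}\},$$
$$E_TW^{l+1}\le C(1+T)^{l+1},\qquad E_T(W-T)^2\le C(1+T).$$

(i) Choose $q>1$ with $q(\sigma-1)\in[-1,l+1]$ on the compact set. Choose $\delta>0$ not exceeding $1/2$, $1-1/q$ or the minimum of that set.

For $T\ge1$, put $V=W/T$. Then $E_T(V-1)^2\le C/T$ and $E_TV^{q(\sigma-1)}\le C$. On the event $|V-1|\le1/2$, we have $|V^{s-1}-1|\le C(1+|s|)|V-1|$. The complementary event has probability at most $C/T$, and there we apply Hölder's inequality. Together these give
$$E_T|V^{s-1}-1|\le C(1+|s|)T^{-\delta}.$$
For $T<1$, we have $E_T|W^{s-1}-T^{s-1}|\le C/T$. Therefore
$$|r_s(j)|\le C(1+|s|)E[\alpha T^{\sigma-1-\delta}+\alpha T^{-1}]=C(1+|s|)\{h(\sigma-\delta)u_{\sigma-\delta}(j)+u_0(j)\},$$
which proves (i).

(ii) If $\sigma\le1$, Jensen's inequality gives $E_TW^{\sigma-1}\le(E_TW^{-1})^{1-\sigma}\le T^{\sigma-1}$. Hence $Du_\sigma\le h(\sigma)u_\sigma$.

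If $\sigma>1$, part (i) gives $Du_\sigma\le\lambda u_\sigma+C$. Moreover, $D1=h(1)$. Since $\sigma>\max\{1,\kappa-1\}$, symmetry and convexity give $h(1)<h(\sigma)<\lambda$. Thus
$$D^nu_\sigma\le\lambda^nu_\sigma+C\sum_{a<n}\lambda^{n-1-a}h(1)^a\le C\lambda^nu_\sigma.\qquad∎$$

For $\zeta=\theta+\mathrm i\omega$, define $Q_\zeta=\sum_{n\ge0}e^{n\zeta}D^n$.

**Lemma 3.** *Fix $\theta_0\in J_i$ and $\nu>s(\theta_0)$. The limit (4) exists near $\theta_0$. The functions $s(\zeta)$ and $A_\zeta(j)$ extend analytically to a complex neighbourhood of $\theta_0$, on which $\sup_\zeta|A_\zeta|$ has finite $\|\cdot\|_\nu$ norm. For every sufficiently small $\eta>0$, there are $\eta',\gamma>0$ such that*
$$\big\|Q_\zeta(\cdot,x)-I\{|\omega|\le\eta\}\,A_\zeta\,x^{-s(\zeta)}\big\|_\nu\le Cx^{-s(\theta)-\gamma}\tag{A4}$$
*for $|\theta-\theta_0|\le\eta'$, $|\omega|\le\pi$ and $x\ge1$.*

*Proof.* **Step 1: the zeros of $1-e^\zeta h(s)$.** Let $\sigma_0=s(\theta_0)$, and take $\delta$ from Lemma 2 for a compact neighbourhood of $\sigma_0$. Choose $\varepsilon<\delta/2$ so small that $\sigma_\pm=\sigma_0\pm\varepsilon$ lie in $S$ and $\sigma_+<\nu$.

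The only zero of $1-e^{\theta_0}h(s)$ on the line $\operatorname{Re}s=\sigma_0$ is $\sigma_0$, and it is simple. Since $h$ vanishes at infinity, we may decrease $\varepsilon$ so that it is the only zero in the strip $\Sigma=\{\sigma_-\le\operatorname{Re}s\le\sigma_+\}$.

Restrict $\zeta$ to a small closed disc around $\theta_0$. By Rouché's theorem, $1-e^\zeta h(s)$ has exactly one zero $s(\zeta)$ in $\Sigma$. This zero is simple and analytic in $\zeta$, and $1-e^\zeta h(s)$ is bounded away from zero on the boundary of $\Sigma$. We also arrange that $e^\theta h(\sigma_-)\le1-c$.

Let $\eta$ be less than half the radius of the disc, and consider $\eta\le|\omega|\le\pi$. The function $1-e^{\theta_0+\mathrm i\omega}h(s)$ has no zero with $\sigma_-\le\operatorname{Re}s\le\sigma_0$, because $|e^{\theta_0}h(s)|<1$ there unless $s=\sigma_0$. By compactness and the decay of $h$, there are $\varepsilon'\in(0,\varepsilon]$ and $\eta'\in(0,\eta]$ such that $1-e^\zeta h(s)$ is bounded away from zero for
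$$|\theta-\theta_0|\le\eta',\qquad \eta\le|\omega|\le\pi,\qquad \sigma_-\le\operatorname{Re}s\le\sigma_0+\varepsilon'.$$

**Step 2: continuation across the strip.** By Lemma 2, $Q_\theta u_{\sigma_-}\le Cu_{\sigma_-}$, and $|r_s|\le C(1+|s|)u_{\sigma_-}$ on $\Sigma$. Hence $M_{\zeta,s}=u_s+e^\zeta Q_\zeta r_s$ is analytic in $(\zeta,s)$ and satisfies
$$|M_{\zeta,s}-u_s|\le C(1+|s|)u_{\sigma_-},\qquad s\in\Sigma.\tag{A5}$$
On the line $\operatorname{Re}s=\sigma_-$, the identity $Q_\zeta u_s=u_s+e^\zeta Q_\zeta Du_s$ gives
$$Q_\zeta u_s=\frac{M_{\zeta,s}}{1-e^\zeta h(s)}.$$
Define $A_\zeta=M_{\zeta,s(\zeta)}/\Lambda'(s(\zeta))$, so that $|A_\zeta(j)|\le C(1+j)^{\sigma_+-1}$. For real $\theta$ and $s=s(\theta)$,
$$e^{(n+1)\theta}D^nr_s=e^{(n+1)\theta}D^{n+1}u_s-e^{n\theta}D^nu_s.$$
Summing over $n$ shows that the limit (4) exists and agrees with this definition.

**Step 3: the contour shift.** Let $D^\circ$ be the matrix $D$ with $Z=0$, and let $Q^\circ_\zeta=e^\zeta Q_\zeta D^\circ$. With $T=\alpha\xi_{j+2}$, we have $D^\circ(j,x)=E[\alpha e^{-T}T^x/x!]$. For $x\ge l+1$, (A3) and Fubini's theorem give
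$$Q^\circ_\zeta(j,x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma_-}\frac{e^\zeta h(s)M_{\zeta,s}(j)}{1-e^\zeta h(s)}\,g_x(s)\,ds.$$
If $|\omega|\le\eta$, move the line to $\operatorname{Re}s=\sigma_+$. The single pole contributes $A_\zeta(j)g_x(s(\zeta))$. If $|\omega|>\eta$, move the line to $\operatorname{Re}s=\sigma_0+\varepsilon'$, crossing no pole. The decay of $h$ and (A5) justify both shifts and give
$$\big|Q^\circ_\zeta(j,x)-I\{|\omega|\le\eta\}A_\zeta(j)(1+x)^{-s(\zeta)}\big|\le C(1+j)^{\sigma_+-1}(1+x)^{-\sigma_0-\varepsilon'}.\tag{A6}$$
This also holds for $0\le x<l+1$, because then $D^\circ(j,x)\le CE[\alpha/T]=Cu_0(j)\le Cu_{\sigma_-}(j)$.

**Step 4: adding the last innovation.** With $Q^\circ_\zeta(j,\cdot)$ set to zero at negative arguments,
$$Q_\zeta(j,x)=I\{j=x\}+EQ^\circ_\zeta(j,x-Z).$$
On the event $Z\le x/2$, use (A6) and
$$|(1+x-Z)^{-s(\zeta)}-x^{-s(\zeta)}|\le C(1+Z)x^{-\sigma_--1}.$$
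The event $Z>x/2$ has probability $O(x^{-l-1})$, and $|Q^\circ_\zeta(j,\cdot)|\le C(1+j)^{\sigma_+-1}$. The term $I\{j=x\}$ has norm $(1+x)^{-\nu}$, and $\sum_j(1+j)^{\sigma_+-1-\nu}<\infty$.

Thus the left side of (A4) is $O(x^{-\sigma_0-\varepsilon'})$. Decrease $\eta'$ so that $s(\theta)\le\sigma_0+\varepsilon'/2$, and take $\gamma=\varepsilon'/2$. ∎

**Proof of Proposition 2.3.**

(i) Apply Lemma 3 with $\theta_0=\theta$. The limit exists and is nonnegative. By (A5), $\Lambda'(s(\theta))A_\theta(j)\sim u_{s(\theta)}(j)$ as $j\to\infty$. Applying $e^\theta D$ term by term to the series for $M_{\theta,s(\theta)}$ gives $e^\theta DA_\theta=A_\theta$. Since $D(j,x)>0$ for all large $x$, it follows that $A_\theta(j)>0$ for every $j$.

(ii) Let $f=I\{\cdot>x\}$ and $w(a)=P(\alpha\diamond0+Z>a)$. By (A1),
$$\mathsf P^{n+1}f(0)-\mathsf P^nf(0)=\sum_aw(a)D^n(a,x).$$
Summing over $n$ gives $P(X_t>x)=\sum_aw(a)Q_0(a,x)$. By Markov's inequality, $w(a)\le C(1+a)^{-\nu}$ for any $\nu\in(\kappa,l+1)$. Now apply (A4) with $\zeta=0$.

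(iii) By (A1), $\Delta\mathsf PU=DA_0/K=\Delta U$. Also $U(0)=0$ and $\mathsf PU(0)=\sum_aw(a)A_0(a)/K=1$. ∎

**Proof of Theorem 3.1.**

**Step 1: an inversion formula.** Fix $\theta_0\in J$. Choose $\nu_1>s_1(\theta_0)$ and $\nu_2>s_2(-\theta_0)$ admissible in Lemma 1, which is possible by the definition of $S_i$. Lemmas 1 and 3 show that $B$ is analytic near $\theta_0$. Together with (3), they also give
$$F(\zeta):=\sum_kc_ke^{k\zeta}=\mathcal H\big(Q_{1,\zeta}(\cdot,x),Q_{2,-\zeta}(\cdot,y)\big),$$
with absolute convergence for $\theta$ near $\theta_0$.

Since $s_i''<0$, we can choose $\eta$ so small that $\operatorname{Re}s_i(\pm\zeta)\ge s_i(\pm\theta)+c\omega^2$ for $|\omega|\le\eta$, with the plus sign for $i=1$ and the minus sign for $i=2$. Hence
$$\operatorname{Re}\Phi(\theta+\mathrm i\omega)\le\Phi(\theta)-cL\omega^2,\qquad|\omega|\le\eta.\tag{A7}$$
Lemmas 1 and 3 now yield
$$F(\zeta)=I\{|\omega|\le\eta\}B(\zeta)e^{\Phi(\zeta)}+O(e^{\Phi(\theta)-\gamma L}),\qquad|\omega|\le\pi.\tag{A8}$$
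This has the form of mod-$\phi$ convergence, and we use the saddle point argument customary there (Féray et al. 2016). Fourier inversion gives, uniformly in $k\in\mathbb Z$ and in $\theta$ near $\theta_0$,
$$c_k=\frac1{2\pi}\int_{-\eta}^{\eta}B(\zeta)e^{\Phi(\zeta)-k\zeta}\,d\omega+O(e^{\Phi(\theta)-k\theta-\gamma L}).\tag{A9}$$
Note that $\Phi''(\theta)\asymp L$, and each derivative of $\Phi$ is $O(L)$ near $\theta_0$.

**Step 2: comparison with the Gaussian density.** Take $\theta_0=0$ and $\theta=\pm L^{-1/2}$, with the sign of $k-d$. Let
$$\Psi(\zeta)=\Phi(\zeta)-\Phi(0)-d\zeta=v\zeta^2/2+O(L|\zeta|^3).$$
By (A7), the real part of $\Psi(\zeta)$ is at most $C-cL\omega^2$, and the same holds for $v\zeta^2/2$. Since $|e^a-e^b|\le|a-b|e^{\max\{\operatorname{Re}a,\operatorname{Re}b\}}$,
$$|B(\zeta)e^{\Psi(\zeta)}-B(0)e^{v\zeta^2/2}|\le C(|\zeta|+L|\zeta|^3)e^{-cL\omega^2}.\tag{A10}$$
The right side has integral $O(1/L)$. For every real $\theta$,
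$$\frac1{2\pi}\int_{\mathbb R}e^{v\zeta^2/2-(k-d)\zeta}\,d\omega=\frac{e^{-(k-d)^2/(2v)}}{\sqrt{2\pi v}}.$$
For our $\theta$, the range $|\omega|>\eta$ contributes $O(e^{-cL-|k-d|/\sqrt L})$. Therefore (A9) gives
$$e^{-\Phi(0)}c_k=B(0)\frac{e^{-(k-d)^2/(2v)}}{\sqrt{2\pi v}}+O\big(L^{-1}e^{-|k-d|/\sqrt L}\big).$$

By Proposition 2.3,
$$P(X_{1,t}>x)P(X_{2,t}>y)=K_1K_2e^{\Phi(0)}(1+O(e^{-\gamma L})).$$
Dividing by this product proves (5), because $e^{-(k-d)^2/(2v)}\le Ce^{-|k-d|/\sqrt L}$. The formula for $\sum_kR_k$ follows from (A8) at $\zeta=0$. ∎

**Proof of Theorem 3.2.**

A maximizer exists because $\sum_k|c_k|<\infty$. Comparing $k^*$ with $\lfloor d\rfloor$ in (5) gives $e^{-(k^*-d)^2/(2v)}\ge1-O(L^{-1/2})$. Hence $k^*-d=O(L^{1/4})$, and $c_{k^*}$ has the sign of $B(0)$. It follows that $k^*$ maximizes $c_k/B(0)$.

Put $z=k+\frac12-d$. By (A9) with $\theta=0$,
$$\frac{c_{k+1}-c_k}{B(0)e^{\Phi(0)}}=\frac1{2\pi}\int_{-\eta}^\eta\Big(-2\mathrm i\sin\frac\omega2\Big)e^{-\mathrm iz\omega}\frac{B(\mathrm i\omega)}{B(0)}e^{\Psi(\mathrm i\omega)}\,d\omega+O(e^{-\gamma L}).$$
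By Taylor's formula and (A7), the integrand equals
$$\Big\{-\mathrm i\omega+\Big(\frac{B'(0)}{B(0)}-z\Big)\omega^2-\frac{\Phi'''(0)}6\omega^4\Big\}e^{-v\omega^2/2},$$
up to an error of at most
$$C|\omega|\{(1+z^2)\omega^2+(1+|z|)L\omega^4+L^2\omega^6\}e^{-cL\omega^2}.$$
Integration gives
$$\frac{c_{k+1}-c_k}{B(0)e^{\Phi(0)}}=\frac{d_0-z+O((1+z^2)L^{-1/2})}{\sqrt{2\pi}\,v^{3/2}}.$$

This quantity is nonpositive at $k=k^*$ and nonnegative at $k=k^*-1$. At both lags $z=O(L^{1/4})$, so the error in the numerator is $O(1)$, and we obtain $k^*-d=O(1)$. The error is therefore $O(L^{-1/2})$, and the same two inequalities give the theorem. ∎

**Proof of Theorem 3.3.**

Cover the compact set by finitely many neighbourhoods on which (A7) and (A9) hold. When $k=\Phi'(\theta)$,
$$\Phi(\zeta)-k\zeta=\Phi(\theta)-k\theta-\Phi''(\theta)\omega^2/2+O(L|\omega|^3).$$
As in (A10), the integrand in (A9) equals
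$$e^{\Phi(\theta)-k\theta}\big\{B(\theta)e^{-\Phi''(\theta)\omega^2/2}+O\big((|\omega|+L|\omega|^3)e^{-cL\omega^2}\big)\big\}.$$
Integrating and using $\Phi''(\theta)\asymp L$ proves the result. ∎

**Proof of Corollary 3.4.**

By Proposition 2.3, both exceedance probabilities are asymptotic to $p$, and
$$\log x_p=\kappa_1^{-1}\log(1/p)+O(1),\qquad \log y_p=\kappa_2^{-1}\log(1/p)+O(1).$$
Hence $\mathrm{CQ}_p(k)=p(1+o(1))R_k$, where the factor does not depend on $k$. Theorems 3.1 and 3.2 give the order of the maximum, formula (6), and $\sum_k\mathrm{CQ}_p(k)\sim\Theta p$. The product $\kappa_i\rho_i=(l+1-m_i)\{\psi(l+1)-\psi(m_i)\}$ has two positive factors that decrease strictly in $m_i$. This gives the sign of the coefficient.

If $m_1>m_2$, then $d\ge cL$. For a small fixed $\theta<0$, we therefore have
$$\Phi(\theta)-\Phi(0)\le\theta d+CL\theta^2\le-\gamma L.$$
By (A7) and (A9), $|c_k|\le Ce^{\Phi(\theta)+k|\theta|}$. Summing over $k\le k_0$ gives $\sum_{k\le k_0}|R_k|=O(e^{-\gamma L})$, which proves the last two statements. ∎

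**Proof of Proposition 4.1.**

(i) Since $U_i(j)=O(1+j^{\kappa_i})$ and $\kappa_i<l+1$, the variables $U_1(X_{1,1})$, $U_2(X_{2,1})$ and their product are integrable given $\boldsymbol X_0$. The derivation of (A2) therefore applies to $U_1$ and $U_2$, with absolute convergence by Lemma 1. As $\Delta U_i=A_{i,0}/K_i$, the right side of (A2) is $\Theta$.

(ii) The function $H_Z$ is nonnegative and not identically zero, and $P(Y_1=Y_2=0)>0$. The claim follows from the positivity of $A_{i,\theta}$.

(iii) For integer $\kappa$, the function $u_\kappa$ is a monic polynomial of degree $\kappa-1$. For $n\le\kappa-1$, the matrix $D$ maps $j^n$ to $h(n+1)j^n$ plus terms of lower degree. Since $h(\kappa)=1$, every $D^nu_\kappa$ is monic of degree $\kappa-1$, and so is the pointwise limit. Thus $U$ has degree $\kappa$ and a positive leading coefficient. If $\kappa=1$, Proposition 2.3(iii) at $j=0$ gives $U(j)=j/(1+\mu)$, and (i) gives the formula.

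(iv) Here $(\kappa_1,\kappa_2)=(3,4)$. Let $e_n(a)=(-1)^{n-a}\binom na$, so that $\sum_ae_n(a)f(j+a)=\Delta^nf(j)$. For small $\varepsilon>0$, define
$$P(Z_1=a,Z_2=b)=\tfrac1{25}-\varepsilon\,e_3(a)e_4(b)+\varepsilon^2e_1(a)e_1(b),\qquad 0\le a,b\le4.$$
The marginals are uniform, so $U_1$ and $U_2$ do not depend on $\varepsilon$. We have $\phi=\varepsilon^2$, and (i) gives
$$\Theta=-\varepsilon\,\Delta^3U_1\,\Delta^4U_2+\varepsilon^2E[\Delta U_1(Y_1)\Delta U_2(Y_2)].$$
By (iii), $\Delta^3U_1$ and $\Delta^4U_2$ are positive constants. The expectation is at most $CE[(1+X_{1,1})^2(1+X_{2,1})^3]$. Since $Z_i\le4$, the proof of Proposition 2.1 bounds this uniformly in $\varepsilon$. Hence $\Theta<0<\phi$ for small $\varepsilon$. ∎

## References

Afanasyev, V. I. 2013. High level subcritical branching processes in a random environment. *Proceedings of the Steklov Institute of Mathematics* 282:4–14.

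Basrak, B., and P. Kevei. 2022. Limit theorems for branching processes with immigration in a random environment. *Extremes* 25:623–654. arXiv:2002.00634.

Buraczewski, D., and P. Dyszewski. 2022. Precise large deviation estimates for branching process in random environment. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 58:1669–1700. arXiv:1706.03874.

Damek, E. 2021. Stochastic recurrence equation with diagonal matrices. arXiv:2106.11243.

Damek, E., and S. Mentemeier. 2025. Hidden regular variation for stochastic recursions with diagonal matrices. arXiv:2510.23130.

de Calan, C., J. M. Luck, T. M. Nieuwenhuizen, and D. Petritis. 1985. On the distribution of a random variable occurring in 1D disordered systems. *Journal of Physics A* 18:501–523.

Fan, Y., and D. Wang. 2024. Bivariate first-order random coefficient integer-valued autoregressive processes based on modified negative binomial operator. arXiv:2404.17843.

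Féray, V., P.-L. Méliot, and A. Nikeghbali. 2016. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Cham: Springer.

Han, H., O. Linton, T. Oka, and Y.-J. Whang. 2016. The cross-quantilogram: Measuring quantile dependence and testing directional predictability between time series. *Journal of Econometrics* 193:251–270.

Hong, Y., Y. Liu, and S. Wang. 2009. Granger causality in risk and detection of extreme risk spillover between financial markets. *Journal of Econometrics* 150:271–287.

Lehmann, E. L. 1966. Some concepts of dependence. *Annals of Mathematical Statistics* 37:1137–1153.

Mazzarisi, P., S. Zaoli, C. Campajola, and F. Lillo. 2020. Tail Granger causalities and where to find them: Extreme risk spillovers vs spurious linkages. arXiv:2005.01160.

Mentemeier, S., and O. Wintenberger. 2022. Asymptotic independence ex machina: Extreme value theory for the diagonal SRE model. *Journal of Time Series Analysis* 43:750–780.

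Pedeli, X., and D. Karlis. 2011. A bivariate INAR(1) process with application. *Statistical Modelling* 11:325–349.

Siegmund, D. 1976. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability* 4:914–924.

Zhang, Q., D. Wang, and X. Fan. 2020. A negative binomial thinning-based bivariate INAR(1) process. *Statistica Neerlandica* 74:517–537.
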